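# A Short Proof of the Classification of Odd-Cycle Facets of the Quadratic Linear Ordering Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Mallach's classification of the odd-cycle inequalities that define facets of the quadratic linear ordering polytope of order $n\ge 4$, with all product variables present. A triangle inequality corresponds to three arcs on the elements to be ordered, and it defines a facet exactly if these arcs form vertex-disjoint directed paths. Longer cycles give no facets. The proof treats all $n\ge4$ at once and needs no rank computation, lifting theorem, or description of the affine hull.

## 1 Introduction

In the quadratic linear ordering problem (QLOP), the elements of $[n]=\{1,\dots,n\}$ are to be ordered so as to maximize a quadratic function of the binary variables that record which of two elements comes first. Replacing each product by a new variable gives a linear objective over the quadratic linear ordering polytope $P^n_{\mathrm{QLO}}$.

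Buchheim, Wiegele and Zheng [3] studied this polytope and applied their results to crossing minimization. It has also been used to bound the cutwidth of a graph [5]. The polytope inherits the odd-cycle inequalities of the Boolean Quadric Polytope [8], and Mallach [7, Theorems 6–9] determined which of them define facets. These are 132 types of triangle inequalities, of which 12 involve four elements, 60 involve five, and 60 involve six. As noted in [7], DeVries [4] had found the first 12 in a different variable space. The proof in [7] rests on the computed dimensions of the respective faces for $n=4,5,6$, where the polytope has dimension 17, 45 and 100. A lifting theorem from [4] then covers larger $n$. We know of no other proof of the full classification.

In this paper, we replace both the computations and the lifting theorem by one elementary lemma on affine functions. The lemma applies because the change of a quadratic function is affine when an ordering is reversed, and also when two given adjacent elements are exchanged. We further prove, for every $n\geq4$, that none of the remaining odd-cycle inequalities defines a facet.

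The classification itself is Mallach's, and several of our tools are classical. Reversal and the exchange of adjacent elements are standard for the linear ordering polytope, see e.g. [6]. Complementing variables and splitting a cycle along a chord come from [2, 8], and the latter is used in [7] as well. A connectivity argument on the permutations outside a face also occurs in facet proofs for the quadratic assignment polytope [1].

Sect. 2 fixes the notation and states the theorem. Triangles are treated in Sect. 3 and longer cycles in Sect. 4, followed by a conclusion in Sect. 5. Appendix A translates the path condition into the sign patterns of [7].

## 2 Preparations and Statement of the Result

An *arc* on a finite set $S$ is an ordered pair $e=(a,b)$ of distinct elements, and $\bar e=(b,a)$ is its reverse. The arc is *forward* in an ordering $\pi$ of $S$ if $a$ precedes $b$. Put $x_e(\pi)=1$ in this case and $x_e(\pi)=0$ otherwise, so that $x_{\bar e}=1-x_e$. The reverse of $\pi$ is denoted by $\bar\pi$. A function on the orderings of $S$ is *affine* (*quadratic*) if it can be written as a polynomial of degree at most one (two) in the $x_e$.

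Let $G$ be the complete graph whose vertices are the *increasing* arcs $(i,j)$, $1\le i<j\le n$. Each ordering $\pi$ of $[n]$ gives a point $(x,y)$, with $x_u=x_u(\pi)$ for every vertex $u$ and $y_{uv}=x_u(\pi)x_v(\pi)$ for every edge $uv$ of $G$. The polytope $P^n_{\mathrm{QLO}}$ is the convex hull of these points.

We regard the *slack* of an inequality, its right-hand side minus its left-hand side, as a quadratic function of $\pi$. The usual facet criterion then reads as follows.

> **(F)** A valid inequality with slack $s$ defines a facet if and only if $s\not\equiv0$ and every quadratic function that vanishes at all zeros of $s$ is a scalar multiple of $s$.

Indeed, the quadratic functions correspond bijectively to the affine functions of $(x,y)$ on the affine hull of $P^n_{\mathrm{QLO}}$. Those vanishing on a face $F$ form a vector space of dimension $\dim P^n_{\mathrm{QLO}}-\dim F$.

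Now let the edge set $C$ of a cycle in $G$ be partitioned into $C_A$ and $C_B$, with $|C_A|$ odd. Let $V_A$ and $V_B$ consist of the vertices whose two cycle edges both lie in $C_A$ and both lie in $C_B$, respectively. The associated *odd-cycle inequality* is

$$\sum_{u\in V_A}x_u-\sum_{u\in V_B}x_u-\sum_{uv\in C_A}y_{uv}+\sum_{uv\in C_B}y_{uv}\le\frac{|C_A|-1}{2}. \tag{1}$$

Let $d_{uv}=x_u+x_v-2x_ux_v$, which is the indicator of $x_u\ne x_v$. The slack $s$ of (1) satisfies

$$2s+1=\sum_{uv\in C_A}(1-d_{uv})+\sum_{uv\in C_B}d_{uv}. \tag{2}$$

Since $\sum_{uv\in C}d_{uv}$ is even, the right-hand side is a non-negative odd integer. Hence (1) is valid.

For $|C|=3$, we call (1) a *triangle inequality*. An *arc triple* is a set $D=\{e,f,g\}$ of arcs on three different unordered pairs. We associate with it the function

$$\begin{aligned}
t_D&=x_ex_fx_g+(1-x_e)(1-x_f)(1-x_g)\\
&=1-x_e-x_f-x_g+x_ex_f+x_ex_g+x_fx_g .
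\end{aligned} \tag{3}$$

Thus $t_D(\pi)=1$ if all arcs of $D$ are forward in $\pi$ or all are forward in $\bar\pi$, and $t_D(\pi)=0$ otherwise.

Consider a triangle of $G$ with vertices $u,v,w$. By (3), the slack of (1) is $t_{\{u,v,w\}}$ if $C_A=C$, and it is $t_{\{\bar u,v,w\}}=x_u-x_ux_v-x_ux_w+x_vx_w$ if $C_A=\{vw\}$. Triangle inequalities therefore correspond to arc triples, up to reversal of all three arcs, by the following rule.

> **(R)** An edge of the triangle lies in $C_A$ if and only if the two corresponding arcs of $D$ are both increasing or both decreasing.

Call two arcs with a common tail or a common head a *fork*. An arc triple without a fork has all in- and out-degrees at most one. It is thus either a directed triangle or a union of vertex-disjoint directed paths. In the latter case we call it a *path system*, and count each untouched element as a path of length zero. The path systems have the shapes

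$$a\to b\to c\to d,\qquad\quad a\to b\to c,\ \ d\to d',\qquad\quad a\to a',\ \ b\to b',\ \ c\to c'. \tag{4}$$

In these terms, Theorems 6–9 of [7] become a single statement.

**Theorem 1** (Mallach [7]). *Let $n\ge4$. An odd-cycle inequality defines a facet of $P^n_{\mathrm{QLO}}$ if and only if it is a triangle inequality whose arc triple is a path system.*

## 3 An Analysis of the Triangle Inequalities

For distinct $a,b\in S$, let $S/ab$ arise from $S$ by merging $a$ and $b$. An ordering $\sigma$ of $S/ab$ yields two orderings $\sigma_{ab}$ and $\sigma_{ba}$ of $S$, in which the merged element is replaced by $a,b$ and by $b,a$, respectively. We call a set of arcs a *forest* if it has no cycle when directions are ignored. Loops and parallel edges count as cycles.

**Lemma 2.** *Let the arc triple $D$ on $S$ be a forest. If an affine function $h$ vanishes at all zeros of $t_D$, then $h\equiv0$.*

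*Proof.* Write $h=c+\sum c_{ab}x_{ab}$, using one arc for each unordered pair, and fix such an arc $(a,b)$. Adding an edge between $a$ and $b$ to $D$ closes at most one cycle. Delete an arc of $D$ on this cycle, or any arc of $D$ if there is no cycle. The remaining two arcs $e,f$ of $D$ then still form a forest after $a$ and $b$ are merged.

No orientation of a forest has a directed cycle, so some ordering $\sigma$ of $S/ab$ makes both $e$ and $\bar f$ forward. Then $\sigma_{ab}$ and $\sigma_{ba}$ are zeros of $t_D$, and $c_{ab}=h(\sigma_{ab})-h(\sigma_{ba})=0$. Hence $h$ is constant, and its value is $h(\sigma_{ab})=0$. □

**Proposition 3.** *If $D$ is a path system, then its triangle inequality defines a facet of $P^n_{\mathrm{QLO}}$.*

*Proof.* Let $L$ be the non-empty set of orderings in which all arcs of $D$ are forward. Then $t_D$ equals one on the members of $L$ and their reverses, and zero elsewhere. Let $p$ be a quadratic function vanishing at the zeros of $t_D$. By (F), it suffices to show that $p$ is invariant under reversal and constant on $L$.

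First, the function $\pi\mapsto p(\pi)-p(\bar\pi)$ is affine, because

$$x_ex_f-(1-x_e)(1-x_f)=x_e+x_f-1 .$$

It vanishes at the zeros of $t_D$, as these are closed under reversal. By Lemma 2, $p(\pi)=p(\bar\pi)$ for all $\pi$.

Second, let $a$ and $b$ lie on different paths of $D$. Merging them turns $D$ into an arc triple $D'$ on $[n]/ab$ that is still a forest. Write $p=x_{ab}h+r$, where $h$ is affine and neither $h$ nor $r$ contains $x_{ab}$ or $x_{ba}$. For any other arc $e$, the value of $x_e$ at both $\sigma_{ab}$ and $\sigma_{ba}$ is $x_{e'}(\sigma)$, where $e'$ is the image of $e$ in $[n]/ab$. Therefore

$$\sigma\mapsto p(\sigma_{ab})-p(\sigma_{ba})=h(\sigma_{ab})$$

is an affine function on the orderings of $[n]/ab$. It vanishes at each zero $\sigma$ of $t_{D'}$, since $\sigma_{ab}$ and $\sigma_{ba}$ are then zeros of $t_D$. By Lemma 2, it vanishes identically. So exchanging adjacent elements from different paths never changes $p$.

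Finally, any ordering can be sorted into any other by exchanging only adjacent elements on whose relative order the two disagree. Two members of $L$ agree on each path of $D$, so all these exchanges involve different paths. Thus $p$ is constant on $L$. □

The other arc triples are excluded by transitivity.

**Proposition 4.** *Let $D$ be an arc triple on $[n]$. Then $t_D\equiv0$ if and only if $D$ is a directed triangle. If $D$ contains a fork, then $t_D\not\equiv0$ and its triangle inequality does not define a facet of $P^n_{\mathrm{QLO}}$.*

*Proof.* Some ordering makes all arcs of $D$ forward exactly if $D$ has no directed cycle. This gives the first claim, and also $t_D\not\equiv0$ in the presence of a fork.

If $D$ contains a fork, we may assume that $D=\{(a,b),(a,c),g\}$, after reversing all arcs if necessary. We choose a quadratic function $q$ with values in $\{0,1\}$ and two orderings $\pi,\pi'$ as follows.

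- If $g$ has an end outside $\{a,b,c\}$, let $q=t_{\{(a,b),(b,c),g\}}$. Let $\pi$ and $\pi'$ induce the orders $a,b,c$ and $a,c,b$, respectively. In both, place that end of $g$ first or last so that $g$ is forward.
- Otherwise $g$ joins $b$ and $c$, say $g=(b,c)$. Let $q=x_{ab}x_{bc}$, let $\pi$ induce the order $a,b,c$, and let $\pi'=\bar\pi$.

In both cases $q=1$ implies $t_D=1$ by transitivity, so $q$ vanishes at the zeros of $t_D$. However, $t_D(\pi)=t_D(\pi')=1$, whereas $q(\pi)=1$ and $q(\pi')=0$. Hence $q$ is not a multiple of $t_D$, and (F) gives the claim. □

## 4 Odd-Cycle Inequalities on Longer Cycles

As in [2, 7, 8], we split a longer cycle along chords. This alone does not exclude a facet, because a facet-defining inequality can be the sum of two valid inequalities if one of them is tight on the entire polytope. By Proposition 4, there are triangle inequalities of this kind. The last paragraph of the following proof settles this case, which is not discussed in [7, Lemma 1].

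**Proposition 5.** *No odd-cycle inequality with $|C|\ge4$ defines a facet of $P^n_{\mathrm{QLO}}$.*

*Proof.* Since $G$ is complete, $C$ has a chord $uv$. Its ends divide $C$ into two paths, one with an even and one with an odd number of edges from $C_A$. Close the first path with $uv$ as an $A$-edge and the second with $uv$ as a $B$-edge. This gives two odd-cycle inequalities on shorter cycles. In the sum of their identities (2), the chord contributes $(1-d_{uv})+d_{uv}=1$. Their slacks therefore add up to the original slack $s$.

Repeat this until $s$ is a sum of slacks of triangle inequalities. The last split produces two triangles whose common edge is an $A$-edge in one and a $B$-edge in the other. By (R), their arc triples can be written as

$$D=\{e,f,g\}\qquad\text{and}\qquad D'=\{e,\bar f,g'\}.$$

We have $0\le t_D,t_{D'}\le s$. Moreover $t_Dt_{D'}\equiv0$, since $t_D=1$ requires $x_e=x_f$ and $t_{D'}=1$ requires $x_e\ne x_f$.

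Suppose that the inequality for $C$ defines a facet. By (F), both $t_D$ and $t_{D'}$ are multiples of $s\not\equiv0$. As their product vanishes, one of them is identically zero, say $t_D$. Then $D$ is a directed triangle, so $e$ and $f$ meet head to tail, and $e$ and $\bar f$ form a fork in $D'$. By Proposition 4, $t_{D'}$ is non-zero and its inequality does not define a facet. But a non-zero multiple of $s$ has the same zeros as $s$ and so defines the same face, a contradiction. □

*Proof of Theorem 1.* By Proposition 5, only triangle inequalities can define facets. Every arc triple is a path system, is a directed triangle, or contains a fork. The first kind gives a facet by Proposition 3, and the other two do not by Proposition 4. □

## 5 Conclusion

For $n\ge4$, one argument establishes all odd-cycle facets of $P^n_{\mathrm{QLO}}$. It shows that a quadratic function vanishing on the face of a path system is unchanged by reversal and by adjacent exchanges between different paths, and these moves connect all orderings outside the face. The argument also accounts for the sign patterns observed in [7]: they express that arcs sharing an element must meet head to tail.

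## A The sign patterns of the facet-defining triangle inequalities

This appendix is not needed for the proof of Theorem 1. It checks that the theorem describes the same inequalities as [7].

A $y$-variable of a triangle inequality has coefficient $-1$ if its edge is in $C_A$, and $+1$ otherwise. Let $i<j<k$. Arcs on $\{i,j\}$ and $\{j,k\}$ meet head to tail exactly if both are increasing or both are decreasing. Arcs on $\{i,j\}$ and $\{i,k\}$, or on $\{i,k\}$ and $\{j,k\}$, meet head to tail exactly if one is increasing and the other is decreasing. By (R), an arc triple thus has no fork if and only if, in its inequality,

- every variable of the form $y_{ijjk}$ (class $I_3^*$ in [7]) has coefficient $-1$, and
- every variable of the form $y_{ijik}$ or $y_{ikjk}$ (class $I_3^-$ in [7]) has coefficient $+1$.

The remaining $y$-variables have four distinct indices (class $I_4$). Their signs are restricted only by the condition that $|C_A|$ is odd. We distinguish the triangles of $G$ by the number of these variables.

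*No $I_4$-variable.* The three pairs form a triangle or a star, and no orientation is a path system.

*One $I_4$-variable.* The pairs form a path with three edges, and one of the four inequalities qualifies. Its $I_4$-variable has coefficient $+1$ if exactly one $I_3^*$-variable is present, and $-1$ otherwise. On four given elements, this yields the $4!/2=12$ inequalities (22)–(33) of [7].

*Two $I_4$-variables.* The pairs form a path with two edges and a disjoint edge, and two inequalities qualify. If the third variable is in $I_3^-$, exactly one $I_4$-variable has coefficient $-1$. If it is in $I_3^*$, both or neither do. On five given elements, this yields the $5!/2=60$ inequalities (34)–(93) of [7].

*Three $I_4$-variables.* The pairs are disjoint, and all four inequalities qualify. On six given elements, this yields the $15\cdot4=60$ inequalities (94)–(153) of [7].

The last three cases are the three shapes in (4).

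## References

[1] P. Aurora and H. R. Tiwary. On the complexity of some facet-defining inequalities of the QAP-polytope. arXiv:2010.06401, 2020.

[2] F. Barahona and A. R. Mahjoub. On the cut polytope. *Mathematical Programming*, 36(2):157–173, 1986.

[3] C. Buchheim, A. Wiegele, and L. Zheng. Exact algorithms for the quadratic linear ordering problem. *INFORMS Journal on Computing*, 22(1):168–177, 2010.

[4] A. N. DeVries. *Tight Representations of Specially-Structured 0-1 Linear, Quadratic, and Polynomial Programs*. PhD thesis, Clemson University, 2018.

[5] E. Gaar, D. Puges, and A. Wiegele. Strong SDP based bounds on the cutwidth of a graph. *Computers & Operations Research*, 161, 2024.

[6] M. Grötschel, M. Jünger, and G. Reinelt. Facets of the linear ordering polytope. *Mathematical Programming*, 33(1):43–60, 1985.

[7] S. Mallach. Advances in polyhedral relaxations of the quadratic linear ordering problem. Preprint, Optimization Online, September 16, 2024.

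[8] M. Padberg. The Boolean quadric polytope: Some characteristics, facets and relatives. *Mathematical Programming*, 45(1):139–172, 1989.
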